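# The Number of Disturbances Needed in a Minmax Control Problem

Claude

*Autonomous unpublished manuscript*

The paper asks how many disturbances must be listed to show that no open-loop control with $N$ equal steps guarantees a cost below a given level. For nonlinear systems with compact control and disturbance sets, under the usual Lipschitz and growth conditions, the exponential growth rate in $N$ is found at all but countably many levels below the minmax value. Near a smooth, nondegenerate, interior minmax solution with a unique worst disturbance, the limiting rate is computed from the Hessian of the Hamiltonian.

## 1. Introduction

Kaśkosz [8] studied open-loop minmax control with a time-varying disturbance. She remarked that the problem is much easier when the uncertainty is finite dimensional, and that convexification in the control often destroys optimality. She also showed by an example that a minmax control need not minimize the Hamiltonian along its worst disturbance.

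These remarks suggest a quantitative question: *how many disturbances does the opponent really need?* We let the controller use $N$ steps and make the opponent choose a reply from a list fixed in advance. As $N\to\infty$, lists of unbounded but subexponential length yield exactly the value of the convexified problem. Lists of length $e^{RN}$ yield the value of a relaxed problem in which the disturbance has mutual information at most $R$ with the control (Theorem 1).

Suppose that a minmax control has a unique worst disturbance and satisfies the regularity conditions of Section 5. We show that the rate needed to certify it among nearby controls tends, as the neighbourhood shrinks, to

$$\Lambda=\frac12\int_0^1\sum_j\log^+\lambda_j(t)\,dt .$$

Here the $\lambda_j$ are eigenvalues formed from the second derivatives of the Hamiltonian $H$ (Theorem 2). The number $\Lambda$ is positive exactly when $H_{uu}$ has a negative eigenvalue somewhere. Thus the failure of the strong maximum principle observed in [8] has an exact price in disturbances.

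## 2. Problem Formulation

Consider the system

$$\dot x(t)=f(t,x(t),u(t),v(t)),\qquad x(0)=x_0,\qquad t\in[0,1], \tag{2.1}$$

with $x(t)\in\mathbb R^m$, $u(t)\in U\subset\mathbb R^p$, $v(t)\in V\subset\mathbb R^q$, and a terminal cost $h$. The sets $U,V$ are nonempty and compact, and need not be convex. We assume throughout:

**(A₁)** $f$ is measurable in $t$ and continuous in $(x,u,v)$, and $h$ is continuous.

**(A₂)** $|f|\le l(t)(1+|x|)$ with $l\in L^1$. On each ball, $f$ is Lipschitz in $x$ with an integrable constant independent of $(u,v)$.

Let $\mathcal M$ and $\mathcal N$ be the sets of measurable controls and disturbances. Put

$$J(u,v)=h(x_{u,v}(1)),\qquad I(u)=\sup_{v\in\mathcal N}J(u,v),\qquad I_*=\inf_{u\in\mathcal M}I(u).$$

Let $\mathcal M_N$ consist of the controls constant on each of $N$ equal subintervals of $[0,1]$. A *list* is a nonempty finite set $F\subset\mathcal N$. It provides the lower bound

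$$I_N(F)=\min_{u\in\mathcal M_N}\max_{v\in F}J(u,v)$$

for the guaranteed cost of every $N$-step control. We study

$$K_N(c)=\min\{|F|:\ I_N(F)\ge c\}. \tag{2.2}$$

For $c<I_*$ this number is finite, by compactness of $\mathcal M_N$.

Lists are what the method of Blankenship and Falk [3] and its version for time-varying uncertainty [15] construct. Applied to our problem, such a method must collect at least $K_N(c)$ disturbances before its lower bound reaches $c$. Necessary conditions for minmax problems are found in [8], [12], [13], [14]. Warga [14, Chs. IX, X] introduced relaxed and hyperrelaxed disturbances. He showed that the second kind gives the value $I_*$, while the first may give less. His two values are the endpoints of the function $W$ below.

If $f$ does not depend on $(t,x)$ and $h$ is linear, (2.2) is a covering problem with additive distortion. Its exponent is classical; see McEliece and Posner [9] and Berger [2]. Our proof of Theorem 1 uses their source coding method, applied to joint empirical distributions as in [5]. Theorem 2 uses the classical Gaussian rate–distortion estimates [4]. Its formula resembles the entropy of an ellipsoid [6] and the data rate needed for stabilization [10]. Information constraints also occur in feedback control [1] and in repeated games [11], where they restrict communication or randomization. We know of no earlier determination of the growth of (2.2) for general nonlinear systems, or of its relation to the Hamiltonian.

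## 3. The main theorem

For a compact set $X$, let $\mathcal S(X)$ be the set of measurable families $\gamma=(\gamma_t)_{t\in[0,1]}$ of probability measures on $X$. We regard $\gamma$ as a probability measure on $[0,1]\times X$ and write $\langle\gamma,\varphi\rangle$ for the integral of $\varphi$. Ordinary functions are identified with families of Dirac measures. Let $d(\gamma,\gamma')$ be the supremum of $\langle\gamma-\gamma',\varphi\rangle$ over 1-Lipschitz $\varphi$.

We use the following standard facts [14, Chs. IV, VI]. The space $(\mathcal S(X),d)$ is compact, and ordinary functions are dense in it. The map $\gamma\mapsto\langle\gamma,\varphi\rangle$ is continuous whenever $\varphi$ is bounded, measurable in $t$ and continuous on $X$. For $\gamma\in\mathcal S(U\times V)$, the solution $x_\gamma$ of

$$\dot x=\int f(t,x,u,v)\,\gamma_t(du,dv),\qquad x(0)=x_0,$$

depends continuously on $\gamma$ in the uniform norm. In particular $J(\gamma)=h(x_\gamma(1))$ is uniformly continuous.

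For a probability measure $P$ on a product of two spaces, let $i(P)$ be its mutual information, that is, the relative entropy of $P$ with respect to the product of its marginals. Logarithms are natural. For $\gamma\in\mathcal S(U\times V)$, with marginals $\gamma^U\in\mathcal S(U)$ and $\gamma^V\in\mathcal S(V)$, put

$$i(\gamma)=\int_0^1 i(\gamma_t)\,dt .$$

For $\sigma\in\mathcal S(U)$ and $R\in[0,\infty]$ define

$$\Phi_R(\sigma)=\max\{J(\gamma):\ \gamma^U=\sigma,\ i(\gamma)\le R\},\qquad W(R)=\inf_{\sigma\in\mathcal S(U)}\Phi_R(\sigma). \tag{3.1}$$

The maximum exists by Lemma 1 below. For $R=0$ only products $\sigma_t\otimes\mu_t$ are admitted, so $W(0)$ is the value of the problem convexified separately in $u$ and $v$.

**THEOREM 1.** *Let $k_N$ be positive integers with $k_N\to\infty$ and $N^{-1}\log k_N\to R\in[0,\infty]$. Then*

$$\lim_{N\to\infty}\ \sup_{|F|\le k_N}I_N(F)=W(R). \tag{3.2}$$

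*There are lists $F_N$ with $|F_N|\le k_N$, depending only on $V$ and $(k_N)$, such that $I_N(F_N)\to W(R)$ for all $U,f,x_0,h$ satisfying (A₁), (A₂). The function $W$ is nondecreasing and continuous on $[0,\infty]$, and $W(\infty)=I_*$.*

So, asymptotically, the opponent gains nothing by knowing the system or the cost when preparing the list. Define the *critical rate*

$$R_*=\min\{R\in[0,\infty]:\ W(R)=I_*\}.$$

**COROLLARY 1.** *If $c<W(0)$, then $K_N(c)$ is bounded in $N$. If $W(0)<c<I_*$, then*

$$0<\min W^{-1}(c)\le\liminf_{N\to\infty}\frac{\log K_N(c)}N\le\limsup_{N\to\infty}\frac{\log K_N(c)}N\le\max W^{-1}(c)<\infty,$$

*and the two bounds coincide except for at most countably many $c$. In all cases, both the lower and the upper limit tend to $R_*$ as $c\uparrow I_*$.*

## 4. Proof of Theorem 1

We begin with two lemmas. For $\varphi$ continuous on $[0,1]\times U\times V$ put

$$L_\sigma\varphi(t,v)=\log\int_U e^{\varphi(t,u,v)}\sigma_t(du).$$

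**LEMMA 1.** *If $\gamma^U=\sigma$, then*

$$i(\gamma)=\sup_\varphi\,\langle\gamma,\varphi-L_\sigma\varphi\rangle. \tag{4.1}$$

*The maximum in (3.1) is attained. For $0<R\le\infty$ it equals the supremum under the strict constraint $i(\gamma)<R$. Moreover, $\Phi_R\to\Phi_\infty$ uniformly as $R\to\infty$.*

*Proof.* By the chain rule, $i(\gamma)$ is the relative entropy of $\gamma$ with respect to $\pi=(\sigma_t\otimes\gamma^V_t)_t$. The Donsker–Varadhan formula [7, Lemma 1.4.3] gives

$$i(\gamma)=\sup_\varphi\big(\langle\gamma,\varphi\rangle-\log\langle\pi,e^\varphi\rangle\big),$$

where $\varphi$ may range over either continuous or bounded measurable functions. Since $\langle\pi,e^{\varphi-L_\sigma\varphi}\rangle=1$, we obtain "$\ge$" in (4.1). Jensen's inequality gives $\langle\gamma,L_\sigma\varphi\rangle\le\log\langle\pi,e^\varphi\rangle$, and hence "$\le$".

By (4.1), $i$ is convex and lower semicontinuous on the compact set $\{\gamma^U=\sigma\}$. So the maximum is attained. If $i(\gamma)\le R$ and $0<R<\infty$, then $(1-\theta)\gamma+\theta\pi$ satisfies the strict constraint and tends to $\gamma$ as $\theta\downarrow0$.

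Finally, round $v$ to a finite $\varepsilon$-net $V_\varepsilon\subset V$. This moves any $\gamma$ by at most $\varepsilon$ and leaves information at most $\log|V_\varepsilon|$. The assertions concerning $R=\infty$ follow. ∎

The *type* of a word over a finite alphabet is the empirical distribution of its letters. The *joint type* of two words of equal length is the type of the word of pairs. The next statement is the classical type covering lemma (cf. [2]).

**LEMMA 2.** *Let $P$ be the joint type of two words in $\{1,\dots,s\}^n$. There is a set $C(P)$ of at most $(n+1)^{s^2+s}e^{n\,i(P)}$ words such that every word whose type is the first marginal of $P$ has joint type $P$ with some member of $C(P)$.*

*Proof.* The number of words of a given type with entropy $S$, over $k$ letters, lies between $(n+1)^{-k}e^{nS}$ and $e^{nS}$ [4, Ch. 11]. Draw a word uniformly among those whose type is the second marginal of $P$. It has joint type $P$ with a given word of the first marginal type with probability at least

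$$\theta=(n+1)^{-s^2}e^{-n\,i(P)}.$$

After $M=\lfloor\theta^{-1}n\log s\rfloor+1$ independent draws, the probability that some word is left without a partner is at most $s^ne^{-M\theta}<1$. Also $M\le(n+1)^s/\theta$. ∎

**Upper bound.** Fix $\sigma\in\mathcal S(U)$ and arbitrary lists $F_N$ with $|F_N|\le k_N$. Let $\sigma^N$ be obtained by averaging $\sigma_t$ over each of the $N$ subintervals. By Lebesgue's differentiation theorem, $\sigma^N_t\to\sigma_t$ weakly for almost every $t$. Uniform continuity of $\varphi$ and dominated convergence then give

$$\int_0^1\max_{v\in V}|L_{\sigma^N}\varphi-L_\sigma\varphi|\,dt\to0 . \tag{4.2}$$

Choose $u_N\in\mathcal M_N$ at random, with independent values distributed according to $\sigma^N$. For continuous $\chi(t,u)$, the variable $\langle u_N,\chi\rangle$ has mean $\langle\sigma^N,\chi\rangle$ and is a sum of $N$ independent terms of size $O(1/N)$. By Hoeffding's inequality and the Borel–Cantelli lemma, $u_N\to\sigma$ almost surely.

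Fix $v\in\mathcal N$ and put $g(t)=(\varphi-L_{\sigma^N}\varphi)(t,u_N(t),v(t))$. Then $\mathbb Ee^{g(t)}=1$. On each subinterval $\Delta$, Jensen's inequality gives

$$\mathbb E\exp\Big(N\int_\Delta g\,dt\Big)\le N\int_\Delta\mathbb Ee^{g(t)}dt=1 .$$

By independence, $\mathbb E\exp(N\int_0^1g\,dt)\le1$. Markov's inequality and a union bound show that

$$\max_{v\in F_N}\big\langle(u_N,v),\,\varphi-L_{\sigma^N}\varphi\big\rangle\le\frac{\log k_N+2\log N}N \tag{4.3}$$

with probability at least $1-N^{-2}$. We may therefore fix a realization for which $u_N\to\sigma$ and, for each $\varphi$ in a countable dense set, (4.3) holds for all large $N$.

Let $v_N$ maximize $J(u_N,\cdot)$ on $F_N$. Every limit point $\gamma$ of $(u_N,v_N)$ has $\gamma^U=\sigma$, and $i(\gamma)\le R$ by (4.1)–(4.3). Hence

$$\limsup I_N(F_N)\le\limsup J(u_N,v_N)\le\Phi_R(\sigma).$$

Since $\sigma$ and the lists were arbitrary, the upper limit in (3.2) is at most $W(R)$.

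**Construction of the lists.** Fix a sequence $b_1,b_2,\dots$ dense in $V$ and a sequence $v^1,v^2,\dots$ in $\mathcal N$ dense in $\mathcal S(V)$. Consider triples $\tau=(s,n,r)$, where $s,n$ are positive integers and $r\in(0,R)$ is rational.

For $N\ge n$, divide the $N$ steps into $n$ consecutive blocks whose lengths $N_l$ differ by at most one. Take any joint types $P_1,\dots,P_n$ on $\{1,\dots,s\}^2$, for words of these lengths, such that

$$\sum_l N_l\,i(P_l)\le Nr. \tag{4.4}$$

Form all concatenations of words from $C(P_1),\dots,C(P_n)$, and read the letter $j$ as the value $b_j$. Let $F_N^\tau$ be the set of step disturbances obtained from all choices satisfying (4.4). There are polynomially many choices, so for fixed $\tau$ Lemma 2 gives

$$|F_N^\tau|\le N^{O(1)}e^{Nr}=o(k_N).$$

Enumerate the triples. Let $F_N$ consist of $v^1,\dots,v^{j_N}$ and the sets $F_N^\tau$ for the first $j_N$ triples, where $j_N\to\infty$ so slowly that $|F_N|\le k_N$. For finitely many initial $N$ take $F_N=\{v^1\}$. If $R=0$ there are no triples. The construction uses only $V$ and $(k_N)$.

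**Lower bound.** Let $u_N$ attain $I_N(F_N)$. Pass to a subsequence along which $I_N(F_N)$ tends to its lower limit and $u_N\to\sigma$. It suffices to show that this limit is at least $\Phi_R(\sigma)$.

For fixed $j$ we have $J(u_N,v^j)\to J(\sigma\otimes v^j)$. By density, the supremum of these numbers is $\Phi_0(\sigma)$. This settles the case $R=0$.

Let $R>0$. Take $\varepsilon>0$, and take $\gamma$ with $\gamma^U=\sigma$ and $i(\gamma)<r<R$, where $r$ is rational. For $s$ large, partition $U$ into Borel sets $U_1,\dots,U_s$ of diameter at most $\varepsilon$ whose relative boundaries are null for $\int_0^1\sigma_t\,dt$. Partition $V$ into Borel sets $V_1,\dots,V_s$ with $V_j$ within distance $\varepsilon$ of $b_j$. Empty sets are allowed.

Put $Q_t(a,j)=\gamma_t(U_a\times V_j)$. By the data processing inequality, $\int_0^1 i(Q_t)\,dt<r$. Let $\bar Q_l$ be the average of $Q_t$ over the $l$-th of $n$ equal intervals. Mutual information is bounded and continuous on the finite simplex. So, by Lebesgue's theorem, we can fix $n>1/\varepsilon$ with

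$$\frac1n\sum_l i(\bar Q_l)<r .$$

Encode $u_N$ as a word by means of the partition of $U$. Since $u_N\to\sigma$ and the boundaries are null, the type of its $l$-th block tends to the first marginal of $\bar Q_l$. By rounding conditional distributions, choose joint types $P_l^N\to\bar Q_l$ whose first marginals are exactly these block types. They satisfy (4.4) for large $N$. Hence, for large $N$, the list $F_N$ contains a disturbance $w_N$ whose word has joint types $P_l^N$ with the word of $u_N$.

For each $(l,a,j)$ with $U_a\ne\emptyset$, fix a point $(t_l,\hat u_a,b_j)$ with $t_l$ in the $l$-th interval and $\hat u_a\in U_a$. Move the corresponding mass of $\gamma$, and that of $(u_N,w_N)$, to this point. No mass moves farther than $3\varepsilon+o(1)$, and the two resulting discrete measures have the same limit. Thus

$$\limsup d\big((u_N,w_N),\gamma\big)\le6\varepsilon .$$

Since $I_N(F_N)\ge J(u_N,w_N)$ and $\varepsilon$ is arbitrary, $\lim I_N(F_N)\ge J(\gamma)$. Lemma 1 now gives $\lim I_N(F_N)\ge\Phi_R(\sigma)$. This proves (3.2) and the assertion about $F_N$.

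**Properties of $W$.** Monotonicity is clear. Let $R_j\to R$. By (3.2), choose increasing integers $N_j$ and list sizes $k_{N_j}\ge j$ such that $N_j^{-1}\log k_{N_j}\to R$ and the supremum in (3.2) is within $1/j$ of $W(R_j)$. Complete these sizes to a sequence $k_N\to\infty$ of rate $R$. Another application of (3.2) gives $W(R_j)\to W(R)$.

For an ordinary control, $\Phi_\infty(u)=I(u)$. Taking limit points of nearly worst pairs also shows that

$$u_n\to\sigma\quad\Longrightarrow\quad\limsup I(u_n)\le\Phi_\infty(\sigma). \tag{4.5}$$

By density of ordinary controls, $W(\infty)=I_*$, which is Warga's result. ∎

*Proof of Corollary 1.* Suppose that $c<W(0)$ and $K_N(c)$ is unbounded. Choose $k_N\to\infty$ with $k_N\le N$ and $k_N<K_N(c)$ along a subsequence. This contradicts (3.2) for $R=0$.

The displayed inequalities follow from (3.2) with $k_N=\lceil e^{RN}\rceil$, taking $R$ with $W(R)<c$ or $W(R)>c$. A monotone function has at most countably many level sets containing more than one point.

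If $R_*>0$, both ends of $W^{-1}(c)$ tend to $R_*$ as $c\uparrow I_*$. If $R_*=0$, the bounded case applies to every $c<I_*$. ∎

## 5. Regular minmax controls

Write $z=(u,v)$ and assume in addition:

**(B₁)** $f$ is defined for $z$ in a neighbourhood of $U\times V$. The functions $f,f_x,f_z,f_{zz}$ are continuous in $(t,x,z)$, and $h\in C^1$.

**(B₂)** There is a control $u_*$ with $I(u_*)=I_*$. The function $J(u_*,\cdot)$ has exactly one maximizer in $\mathcal S(V)$, and it is an ordinary disturbance $v_*$. The pair $z_*=(u_*,v_*)$ is continuous, with values in the interior of $U\times V$.

Let $x_*$ be the corresponding trajectory, and put

$$\dot\psi=-f_x^T(t,x_*,z_*)\psi,\qquad\psi(1)=\nabla h(x_*(1)),\qquad H(t,z)=\psi(t)\cdot f(t,x_*(t),z).$$

With derivatives evaluated at $(t,z_*(t))$, define

$$C=-H_{vv},\qquad B=H_{uv}C^{-1}H_{vu},\qquad A=H_{uu}+B .$$

**(B₃)** For every $t$, the point $v_*(t)$ is the only maximizer of $H(t,u_*(t),\cdot)$ on $V$, and $C(t)$ and $A(t)$ are positive definite.

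The matrix $A$ is the Hessian of $\max_vH$ in $u$. Thus (B₃) contains the strengthened Legendre conditions of the minmax problem, and imposes no sign on $H_{uu}$. Let $\lambda_1(t)\ge\dots\ge\lambda_p(t)\ge0$ be the eigenvalues of $A^{-1}B$, and put

$$\Lambda=\frac12\int_0^1\sum_{j=1}^p\log^+\lambda_j(t)\,dt,\qquad\log^+\lambda=\log\max(\lambda,1). \tag{5.1}$$

For small $\rho>0$ consider the local problem with right-hand side $f(t,x,u_*(t)+w,v)$ and control set $|w|\le\rho$. The disturbance still ranges over all of $V$. This problem has value $I_*$, and Theorem 1 and Corollary 1 apply to it, with step functions $w$. Denote its critical rate by $R_*(\rho)$.

**THEOREM 2.** *Assume (A₁), (A₂) and (B₁)–(B₃).*

*(a) We have $\Lambda\le R_*(\rho)\le R_*$ for all small $\rho>0$, and*

$$\lim_{\rho\to0}R_*(\rho)=\Lambda .$$

*(b) Suppose also that every minimizing sequence for $I$ converges to $u_*$ in $L^1$, and that for every $t$ the point $u_*(t)$ is the only minimizer of $\max_vH(t,\cdot,v)$ on $U$. Then $R_*<\infty$.*

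All the $\lambda_j$ are at most one exactly when $B\le A$, that is, when $H_{uu}\ge0$. So if $H_{uu}$ has a negative eigenvalue at some instant, every level sufficiently close to $I_*$ requires exponentially many disturbances. Under (b), the base of the exponential stays bounded as the level approaches $I_*$.

Let $\Sigma_\rho$ be the set of $\sigma\in\mathcal S(U)$ with $\sigma_t$ supported within distance $\rho$ of $u_*(t)$. Translations preserve mutual information. Hence $R_*(\rho)$ is the least $R$ such that $\Phi_R\ge I_*$ on $\Sigma_\rho$, and in particular $R_*(\rho)\le R_*$. Compactness and (B₂) give

$$\gamma_n^U\to u_*,\quad J(\gamma_n)\ge I_*\qquad\Longrightarrow\qquad\gamma_n\to z_* . \tag{5.2}$$

**LEMMA 3.** *For $\gamma,\gamma'\in\mathcal S(U\times V)$ there is a function $\tilde H(t,z)$ such that*

$$J(\gamma)-J(\gamma')=\langle\gamma-\gamma',\tilde H\rangle .$$

*As $\gamma,\gamma'\to z_*$, it tends to $H$ uniformly, together with its first two derivatives in $z$.*

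*Proof.* The difference $y=x_\gamma-x_{\gamma'}$ satisfies

$$\dot y=D(t)y+\int f(t,x_{\gamma'},z)(\gamma_t-\gamma_t')(dz),\qquad D(t)=\int_0^1\!\!\int f_x(t,x_{\gamma'}+\theta y,z)\,\gamma_t(dz)\,d\theta .$$

Let $\tilde\psi$ solve $\dot{\tilde\psi}=-D^T\tilde\psi$ with $\tilde\psi(1)=\int_0^1\nabla h(x_{\gamma'}(1)+\theta y(1))\,d\theta$. Integrating the derivative of $\tilde\psi\cdot y$ gives the identity with $\tilde H=\tilde\psi\cdot f(t,x_{\gamma'},z)$.

As $\gamma,\gamma'\to z_*$, both trajectories tend uniformly to $x_*$, and $\langle\gamma,|z-z_*(t)|\rangle\to0$. So $D\to f_x(t,x_*,z_*)$ in $L^1$, and $\tilde\psi\to\psi$ uniformly. The assertion follows from (B₁). ∎

**LEMMA 4.** *Fix $r>0$. Let $\gamma^r$ be obtained from $\gamma$ by replacing $v$ with $v_*(t)$ whenever $|v-v_*(t)|>r$. Then $i(\gamma^r)\le i(\gamma)$. For all sufficiently small $\rho$, the conditions $\gamma^U\in\Sigma_\rho$ and $J(\gamma)\ge I_*$ imply $J(\gamma^r)\ge J(\gamma)$.*

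*Proof.* The first statement is the data processing inequality. By (B₃) and compactness, $H(t,z_*(t))-H(t,u_*(t),v)$ has a positive lower bound on the set $|v-v_*(t)|\ge r$. By (5.2), the measures $\gamma$ in question tend uniformly to $z_*$ as $\rho\to0$, and so do the $\gamma^r$.

For small $\rho$, the function given by Lemma 3 for this pair therefore satisfies $\tilde H(t,u,v_*(t))\ge\tilde H(t,u,v)$ whenever $|u-u_*(t)|\le\rho$ and $|v-v_*(t)|>r$. Integration proves the claim. ∎

*Proof of Theorem 2.* **Step 1: a second order estimate.** Put $G=C^{-1}H_{vu}$ and $|\xi|_A^2=\xi^TA\xi$, and define $|\cdot|_C$ likewise. The quadratic form of $H_{zz}(t,z_*(t))$ is

$$(\xi,\eta)\mapsto|\xi|_A^2-|\eta-G\xi|_C^2 .$$

For a given $\gamma$, let $\bar z(t)$ be the barycentre of $\gamma_t$ and write $(\xi,\eta)=z-\bar z(t)$. With expectations taken under $\gamma_t$, put

$$X=\int_0^1\mathbb E|\xi|_A^2\,dt,\qquad Y=\int_0^1\mathbb E|\eta-G\xi|_C^2\,dt .$$

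For each $\kappa\in(0,1)$ there is $s>0$ with the following property. The closed balls of radius $s$ about $z_*(t)$ lie in $U\times V$, and whenever the $\gamma_t$ are supported in these balls,

$$(1-\kappa)X-(1+\kappa)Y\le2\big(J(\gamma)-J(\bar z)\big)\le(1+\kappa)X-(1-\kappa)Y. \tag{5.3}$$

To see this, apply Lemma 3 with $\gamma'=\bar z$ and expand $\tilde H$ about $\bar z(t)$. The linear term has mean zero. On the balls, $\tilde H_{zz}$ differs from $H_{zz}(t,z_*(t))$ by a quantity tending uniformly to zero with $s$. Since $|\xi|_A^2+|\eta-G\xi|_C^2$ is uniformly positive definite, the total error is at most $\kappa(X+Y)$ for small $s$.

Choose measurably an $A$-orthonormal basis $e_j(t)$ with $Be_j=\lambda_jAe_j$. Since $B=G^TCG$, the vectors $g_j=Ge_j$ are $C$-orthogonal and $|g_j|_C^2=\lambda_j$. All these vectors are bounded in $t$. We write $\xi=\sum_ja_je_j$.

**Step 2: $R_*(\rho)\ge\Lambda$.** Let $0\le R<\Lambda$. Choose $\delta,\kappa>0$ so small that

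$$(1-\kappa)(R+p\delta-\Lambda)+\kappa p<0 . \tag{5.4}$$

Take independent bounded variables $Z_1,\dots,Z_p$ with mean zero, variance one and differential entropy at least $\frac12\log(2\pi e)-\delta$. Normalized truncations of Gaussian variables will do. Let $\sigma^\varepsilon_t$ be the law of

$$u_*(t)+\varepsilon\sum_{\lambda_j(t)>1}Z_je_j(t).$$

For any $\rho>0$, we have $\sigma^\varepsilon\in\Sigma_\rho$ when $\varepsilon$ is small. It suffices to prove that $\Phi_R(\sigma^\varepsilon)<I_*$ for small $\varepsilon$.

Suppose instead that $\gamma^U=\sigma^\varepsilon$, $i(\gamma)\le R$ and $J(\gamma)\ge I_*$. By Lemma 4 with $r=s/2$, we may assume that (5.3) applies. The first component of $\bar z$ is $u_*$, so $J(\bar z)\le I_*$. Therefore

$$(1-\kappa)(X-Y)+2\kappa X\ge0 . \tag{5.5}$$

In the rest of this step, sums run over the $j$ with $\lambda_j(t)>1$. For these indices $a_j=\varepsilon Z_j$. Put $b_j=g_j^TC\eta/\lambda_j$ and $d_j=\mathbb E(a_j-b_j)^2$. Bessel's inequality gives

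$$\mathbb E|\eta-G\xi|_C^2\ge\sum\lambda_jd_j .$$

The $a_j$ are independent functions of $u$, and the $b_j$ are functions of $v$. The conditional differential entropy of $a_j$ given $v$ is at most $\frac12\log(2\pi e\,d_j)$, because a Gaussian law maximizes entropy for a given second moment. This yields Shannon's lower bound

$$i(\gamma_t)\ge\sum\Big(\frac12\log\frac{\varepsilon^2}{d_j}-\delta\Big).$$

In particular $d_j>0$ for almost every $t$. Using $1-y\le-\log y$ with $y=\lambda_jd_j/\varepsilon^2$, we get

$$X-Y\le\int_0^1\sum(\varepsilon^2-\lambda_jd_j)\,dt\le\varepsilon^2\int_0^1\sum\Big(\log\frac{\varepsilon^2}{d_j}-\log\lambda_j\Big)dt\le2\varepsilon^2(R+p\delta-\Lambda).$$

Also $X\le p\varepsilon^2$. In view of (5.4), this contradicts (5.5).

**Step 3: the matching upper bound.** Fix $\kappa\in(0,1)$ and the corresponding $s$. Put $\lambda_j'=\lambda_j(1+\kappa)/(1-\kappa)$. Let $\rho$ be small, and let $\sigma\in\Sigma_\rho$ have barycentre $\bar u$.

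Take a relaxed worst disturbance for $\bar u$. Its cost is $I(\bar u)\ge I_*$, so by Lemma 4 it can be chosen with support within $s/2$ of $v_*(t)$. For this pair $X=0$, and the middle term of (5.3) is nonnegative by maximality. Hence $Y=0$. The disturbance is therefore an ordinary function $\bar v$, with

$$|\bar v(t)-v_*(t)|\le s/2,\qquad J(\bar u,\bar v)\ge I_* .$$

Now let $u$ have law $\sigma_t$, and write $u-\bar u(t)=\sum_ja_je_j$. Then $\mathbb Ea_j=0$ and $|a_j|\le M\rho$, where $M$ depends only on $A$. Put $\alpha_j=\mathbb Ea_j^2$.

If $\lambda_j'\le1$ or $\alpha_j=0$, set $b_j=0$. For the other indices, take centred Gaussian variables $n_j$ of variance $\alpha_j/(\lambda_j'-1)$, independent of each other and of $u$. A direct computation gives

$$\mathbb E\Big(a_j-\big(1-1/\lambda_j'\big)(a_j+n_j)\Big)^2=\alpha_j/\lambda_j' . \tag{5.6}$$

Define $b_j$ by projecting $(1-1/\lambda_j')(a_j+n_j)$ onto $[-M\rho,M\rho]$ and then subtracting the mean. Neither operation increases the mean square error. So for every $j$,

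$$\mathbb Eb_j=0,\qquad|b_j|\le2M\rho,\qquad\lambda_j'\,\mathbb E(a_j-b_j)^2\le\alpha_j .$$

Let $\gamma_t$ be the law of $(u,\ \bar v(t)+\sum_jb_jg_j)$. For $\rho$ small, independently of $\sigma$, it is supported within $s$ of $z_*(t)$. Its barycentre is $(\bar u,\bar v)$, and

$$(1+\kappa)Y=(1-\kappa)\int_0^1\sum_j\lambda_j'\,\mathbb E(a_j-b_j)^2dt\le(1-\kappa)X .$$

By (5.3), $J(\gamma)\ge J(\bar u,\bar v)\ge I_*$.

The disturbance is a function of the variables $a_j+n_j$. Channels with independent Gaussian noises transmit at most $\sum\frac12\log(1+\alpha_j/\operatorname{Var}n_j)$, whatever the joint law of the inputs [4, §9.4]. Hence $i(\gamma_t)\le\frac12\sum_j\log^+\lambda_j'$. Thus, for all small $\rho$,

$$R_*(\rho)\le\Lambda+\frac p2\log\frac{1+\kappa}{1-\kappa}.$$

Since $\kappa$ is arbitrary, (a) is proved.

**Step 4: proof of (b).** Fix $\rho$ with $R_*(\rho)<\infty$. By compactness and uniform continuity there are $c_0>0$, a finite set $V_0\subset V$ and a measurable function $w(t,u)\in V_0$ such that

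$$H(t,u,w(t,u))\ge\max_{v\in V}H(t,u_*(t),v)+2c_0\qquad\text{whenever }|u-u_*(t)|>\rho . \tag{5.7}$$

Let $\sigma\in\mathcal S(U)$, and let $u$ have law $\sigma_t$. Put $u'=u$ if $|u-u_*(t)|\le\rho$, and $u'=u_*(t)$ otherwise. The laws of $u'$ form an element of $\Sigma_\rho$. So there is $\gamma'$ with this first marginal, $i(\gamma')\le R_*(\rho)$ and $J(\gamma')\ge I_*$.

Let $(u',v')$ have law $\gamma'_t$, with $v'$ conditionally independent of $u$ given $u'$. Put $v=v'$ if $u=u'$, and $v=w(t,u)$ otherwise. Then $v$ is determined by $v'$ and a variable taking at most $1+|V_0|$ values. The laws $\gamma_t$ of $(u,v)$ therefore satisfy

$$i(\gamma)\le R_1:=R_*(\rho)+\log(1+|V_0|).$$

As $\sigma\to u_*$, we have $\gamma'\to z_*$ by (5.2). Also $\gamma\to z_*$, because the total mass of $\{u\ne u'\}$ tends to zero. So for $\sigma$ in some neighbourhood $\mathcal O$ of $u_*$, Lemma 3 applies with $|\tilde H-H|\le c_0$, and (5.7) gives $J(\gamma)\ge J(\gamma')$. Thus $\Phi_{R_1}\ge I_*$ on $\mathcal O$.

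Outside $\mathcal O$, the infimum of $\Phi_\infty$ exceeds $I_*$. Otherwise density and (4.5) would produce a minimizing sequence for $I$ that stays away from $u_*$. By the uniform convergence in Lemma 1, $\Phi_R\ge I_*$ outside $\mathcal O$ for some finite $R\ge R_1$. For this $R$ we have $W(R)=I_*$. ∎

## 6. Examples

We first return to the example used in [8] against the strong maximum principle:

$$\dot x=(u-v)^2,\qquad x(0)=0,\qquad U=V=[0,1],\qquad h(x)=-x .$$

Here $I_*=0$, and $K_N(-\varepsilon)$ is the number of Euclidean balls of radius $\sqrt{\varepsilon N}$ needed to cover $[0,1]^N$. This is the classical covering situation, and it is what suggests the question (2.2). The largest variance on $[0,1]$ is $1/4$, so $W(0)=-1/4$. More generally,

$$-\tfrac14e^{-2R}\le W(R)\le-\tfrac1{2\pi e}e^{-2R}.$$

The left inequality follows from (5.6) with $\lambda'=e^{2R}$, after adding the mean of $u$ and projecting onto $V$. The right one follows from Shannon's lower bound for uniform $\sigma_t$ and Jensen's inequality in $t$. Hence $R_*=\infty$. In this example $A=0$, so (B₃) fails.

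In the second example the dynamics are nonlinear in the state, and (5.1) gives the global critical rate. Let $a$ be a positive bounded $C^1$ function, and consider

$$\dot x=1+a(x)u^2-(u-v)^2,\qquad x(0)=0,\qquad U=V=[-1,1],\qquad h(x)=x .$$

The reply $v=u$ shows that $I(u)\ge1$. So $I_*=1$, with $u_*=v_*=0$, $x_*(t)=t$ and $\psi=1$. Conditions (B₁)–(B₃) hold with $B=C=2$ and $A=2a(t)$. We claim that

$$R_*=\Lambda=\frac12\int_0^1\log^+\frac1{a(t)}\,dt .$$

Theorem 2 gives $R_*\ge\Lambda$. Conversely, take any $\sigma$, with barycentre $\bar u$. Where $a(t)\ge1$, put $v=\bar u(t)$. Elsewhere, add to $\bar u(t)$ the estimate of $u-\bar u(t)$ from (5.6) with $\lambda'=1/a(t)$, and project onto $V$. Then $i(\gamma)\le\Lambda$ and $\mathbb E(u-v)^2\le a(t)\,\mathbb Eu^2$. For some constant $L$, the function $y(t)=x_\gamma(t)-t$ satisfies

$$\dot y\ge\big(a(t+y)-a(t)\big)\,\mathbb Eu^2\ge-L|y|,\qquad y(0)=0 .$$

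Hence $y\ge0$ and $J(\gamma)\ge1$, which proves the claim.

The last example shows that the global rate can exceed the local one. With the same $U,V,x_0,h$, take

$$\dot x=2u^2-\tfrac32u^4-(u-v)^2 .$$

Then $I(u)=\int_0^1(2u^2-\frac32u^4)\,dt\ge\frac12\int_0^1u^2\,dt$, and all the assumptions of Theorem 2 hold with $u_*=v_*=0$. Here $A=4$ and $B=2$, so $\Lambda=0$. But $\sigma_t=\frac12(\delta_{-1}+\delta_1)$ gives $\Phi_0(\sigma)=-\frac12<I_*$. Therefore $0=\Lambda<R_*<\infty$.
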